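# What Minibatch MoM-GANs Learn from Contaminated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Median-of-means GANs (MoM-GANs) are trained with $K$ blocks of size $B$ that are redrawn in every minibatch. Their existing theory covers fixed blocks only. This paper determines how the minibatch method treats a fraction $\varepsilon$ of outliers. Its global min–max solution does not remove them. With Lipschitz discriminators and any $K\ge3$, outliers at distance $R$ are generated with probability of order $\varepsilon/R$, and the learned law has exactly one more finite moment than the data. Training can do much better. If the generator pays an arbitrarily small cost for each sample, the unique stationary generator is the law of a point from the block of median cost, and averaged two-timescale training converges to it. It generates costly outliers with probability of order $\varepsilon^{\lfloor K/2\rfloor+1}$, with a sharp threshold at $\varepsilon=1-2^{-1/B}$. For general convex penalties we bound the penalty of the learned law in terms of the clean data. This gives a nearly optimal error against arbitrary outliers with a number of blocks that does not grow with the sample size.

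## 1 Introduction

A generative adversarial network (GAN) [Goodfellow et al., 2014] that fits its training distribution also fits the contamination in it. Staerman et al. [2021] therefore replaced the average of the discriminator over the real data by a median of block means (MoM). Xie, Xu, Yao and Zhang [2022] gave an error bound for the resulting MoM-GAN, and observed that it almost stops generating injected noise images.

Their bound does not explain this observation. It concerns $K$ fixed blocks, more than half of which must be clean. Against $\varepsilon n$ arbitrarily placed outliers this requires $K>2\varepsilon n$, and the term $K/\sqrt n$ in the bound then diverges. The experiments use $K=4$ or $8$ and redraw the blocks in every batch of 64 images. Moreover, the bound is for bounded test functions, for which contamination costs an ordinary GAN only $O(\varepsilon)$. The quantity seen in the experiments is the *leak*, the probability that the trained generator outputs an outlier.

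Outliers control the median only when they enter about half of the blocks, so one expects a leak of order $\varepsilon^{K/2}$. We show that this is false for the solution of the min–max problem. It is true for the stationary point of training, once the generator has an arbitrarily weak preference that separates outliers from inliers. The two answers can differ because the MoM objective is not concave in the discriminator.

### 1.1 Contributions

- We prove a two-sided tail bound for every global minimizer of the minibatch Wasserstein MoM-GAN (Theorem 3.1). The leak is linear in $\varepsilon$ for every $K$, and the same holds for trimmed means. With steep bounded discriminators, the unique minimizer is the contaminated empirical law itself (Proposition 3.1).
- We identify the limit of penalized training explicitly (Theorem 3.2) and prove that a stochastic gradient algorithm reaches it from every initialization (Proposition 4.1). The limit does not depend on the weight of the penalty. We compute its leak and its contamination threshold (Corollary 3.1).
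- We extend the analysis to every convex penalty (Theorem 3.3). For test functions with inlier variance at most $\sigma^2$, this gives error $O(\sigma\sqrt{\varepsilon\log K})$ against arbitrary outliers, with $K$ logarithmic in the range of the test functions (Corollary 3.2).

### 1.2 Related Works

**GAN-based Methods.** Gao et al. [2019] connected GANs with robust parameter estimation. Balaji et al. [2020] and Nietert et al. [2022] made the Wasserstein GAN robust by relaxing the marginal constraints of optimal transport, which keeps the discriminator's problem concave.

Our analysis of training builds on the regret approach to games [Freund and Schapire, 1999; Zinkevich, 2003]. Grnarova et al. [2018] applied it to GANs that are concave in the discriminator. Without concavity the order of play matters [Jin et al., 2020]. We replace concavity by comparison with one special discriminator, an idea related to the coherence condition of Mertikopoulos et al. [2019].

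**Robust Deep Learning Methods.** Median-block gradients with reshuffled blocks are due to Lecué and Lerasle [2020]. Lecué, Lerasle and Mathieu [2020] interpreted them as stochastic gradients of an expected MoM and studied the minimization case. For the descent–ascent version in mean estimation, Depersin and Lecué [2021] remark that no convergence proof is known. To our knowledge, the law learned by the minibatch MoM-GAN has not been described before.

The last step of Corollary 3.2, in which overlap and bounded second moments imply close means, is the known resilience argument [Steinhardt et al., 2018]. Hopkins et al. [2020] combined that argument with regret minimization for mean estimation.

### 1.3 Preliminaries and Notations

We write $Qf=\int f\,dQ$. For a symmetric function class $\mathcal F$, put $d_{\mathcal F}(Q,Q')=\sup_{f\in\mathcal F}(Q-Q')f$. The class of 1-Lipschitz functions on Euclidean $\mathbb R^p$ is denoted by $\mathrm{Lip}$, and $\mathcal W_1=d_{\mathrm{Lip}}$. The set of laws with a finite first moment is $\mathcal P_1$. We use $\mathrm{TV}(Q,Q')=\sup_A|Q(A)-Q'(A)|$ and the Kullback–Leibler divergence $\mathrm{KL}$. Inequalities between measures are setwise. Finally, $S=[0,1]^p$ and $\rho(x)=\operatorname{dist}(x,S)$.

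## 2 Minibatch MoM-GAN Method

### 2.1 Data and Model Assumptions

**A.1** *The training law is $P=(1-\varepsilon)\mu_I+\varepsilon\mu_O$. A batch consists of $w=KB$ independent draws from $P$, divided into $K\ge3$ blocks of size $B$.*

For a finite data set, $\mu_I$ and $\mu_O$ are the empirical laws of the inliers and the outliers. Our results hold for each realized data set, so the outliers may depend on the inliers. They also hold for population laws.

Theorem 3.1 uses the following assumption.

**A.2** *The target $\mu$ has no atoms and has support $S$. The law $\mu_I$ is concentrated on $S$, and $P\rho\le1$.*

The last condition allows outliers at any mean distance up to $1/\varepsilon$. The results on training use the next assumption instead.

**A.3** *All laws live on a measurable space $\mathcal X$. The discriminator class $\mathcal D$ is symmetric and uniformly bounded. The generator penalty $\mathcal R$ is a convex functional of the generated law.*

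### 2.2 The Min–max Estimator and the Training Procedure

Put
$$k=\lceil K/2\rceil,\qquad \ell=K-k+1=\lfloor K/2\rfloor+1 .$$
Let $M_1,\dots,M_K$ be the empirical laws of the blocks. Given a function $d$, rank the blocks by $M_jd$, breaking ties uniformly at random. The *median block* $M^d$ is the $k$-th smallest, or equivalently the $\ell$-th largest. This is the lower median used by Xie et al. [2022]. Define
$$P_d=\mathbb E M^d,\qquad \Phi(d)=\mathbb E[M^dd]=P_d\,d .$$
Thus $P_d$ is the law of a point taken from the median block. For $a>0$ and $b\in\mathbb R$ we have $P_{ad+b}=P_d$ and $\Phi(ad+b)=a\Phi(d)+b$.

The median-block update is a stochastic gradient of $\Phi(d)-Qd$, where $Q$ is the generated law; see Lemma 3.1(ii). The associated *min–max estimator* is a minimizer over $\mathcal P_1$ of
$$F(Q)=\sup_{d\in\mathrm{Lip}}\{\Phi(d)-Qd\}.\tag{2.1}$$
A function attaining this supremum is called a *best response* to $Q$.

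A *training run* is any sequence $(d_t,Q_t)_{t\le T}$ with $d_t\in\mathcal D$. Given a weight $\tau>0$, the generator's payoff is $u_t(Q)=Qd_t-\tau\mathcal R(Q)$. The optimization error of the run is $\mathcal E_T=\mathrm{Reg}_T+\mathrm{Gap}_T$, where
$$\mathrm{Reg}_T=\sup_{d\in\mathcal D}\frac1T\sum_{t=1}^T(P_{d_t}-Q_t)(d-d_t),\qquad 
\mathrm{Gap}_T=\frac1T\sum_{t=1}^T\Big[\sup_Qu_t(Q)-u_t(Q_t)\Big].\tag{2.2}$$
The first quantity is a regret for *linear* payoffs. Making it small does not require maximizing $\Phi$, and Section 4 gives an algorithm with $\mathbb E\mathcal E_T=O(T^{-1/4})$. We write
$$\bar Q=\frac1T\sum_tQ_t,\qquad \bar P=\frac1T\sum_tP_{d_t}.$$
The output of training is $\bar Q$.

The number $K_O$ of blocks containing an outlier is $\mathrm{Bin}(K,\theta)$, where $\theta=1-(1-\varepsilon)^B\le\varepsilon B$. Put
$$\beta=\mathbb P(K_O\ge\ell)\le\binom K\ell\theta^\ell\le(4\varepsilon B)^{K/2}.\tag{2.3}$$

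## 3 Main Results

We begin with the min–max estimator. Let
$$\pi(r)=P(\rho>r),\qquad \Lambda_Q(r)=\int(\rho-r)_+\,dQ .$$

**Theorem 3.1 (Tail Law of the Min–max Estimator).** *Assume A.1 and A.2. There are $\kappa_0,\kappa_1>0$, depending only on $\mu,K,B$, with the following property. If $\varepsilon+\mathcal W_1(\mu_I,\mu)\le\kappa_0$, then $F$ has a minimizer, and every minimizer $Q$ satisfies*
$$\kappa_1\,\pi(3r)\le\Lambda_Q(r)\le C_1\,\pi(r/3)\qquad\text{for all }r\ge3\sqrt p,\tag{3.1}$$
*where $C_1=2w(\sqrt p+K)$. In particular:*

*(a) For every $a>0$, $Q$ has a finite moment of order $a+1$ if and only if $P$ has a finite moment of order $a$.*

*(b) If $R\le\rho\le2R$ on the outliers and $R\ge24\sqrt p$, then $Q(\rho>6R)=0$ and*
$$\frac{\kappa_1}6\,\frac\varepsilon R\le Q(\rho>R/4)\le8C_1\frac\varepsilon R .$$

**Remark 1.** The estimator down-weights an outlier in inverse proportion to its distance, as Huber's location estimator does. The number of blocks affects the constants but not the exponents. The proof applies unchanged to any weighted average of the ordered block means that omits the smallest and the largest. With $B=1$ this covers trimmed and Winsorized means.

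Xie et al. [2022] use discriminators that are bounded by 1 and have a very large Lipschitz constant. For the full class of such functions, even the factor $1/R$ disappears.

**Proposition 3.1 (Exact Memorization).** *Assume A.1, with $P$ uniform on $n>w^2$ distinct points $x_1,\dots,x_n$. Replace $\mathrm{Lip}$ in (2.1) by the $J$-Lipschitz functions with values in $[-1,1]$, where $J\min_{i\ne j}\|x_i-x_j\|>4$. Then $P$ is the unique minimizer.*

We now turn to training. For a cost function $c$, let
$$\omega(s)=\mathbb P\big(M_1\ne M_2,\ |M_1c-M_2c|\le s\big).$$
The condition $\omega(0)=0$ says that different blocks do not tie. It holds if $c$ has a nonatomic law under $P$. On a finite data set it holds for Lebesgue-almost every vector of costs.

**Theorem 3.2 (The Limit of Training).** *Assume A.1 and A.3. Let $\mathcal R(Q)=Qc+\gamma\,\mathrm{KL}(Q\|P)$ with $\gamma\ge0$, the second term being absent if $\gamma=0$. Suppose that $2\tau c\in\mathcal D$, and put*
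$$\delta=\frac{\mathcal E_T}\tau+\frac{2\gamma\log(K+1)}B .$$
*Then every training run satisfies, for all $s>0$,*
$$d_{\mathcal D}(\bar Q,\bar P)\le2\tau\delta,\qquad 
\mathrm{TV}(\bar P,P_c)\le K\Big(\frac\delta s\Big)^{1/K}+\binom K2\omega(2s).\tag{3.2}$$
*In particular, if $\gamma=0$, $\omega(0)=0$ and $\mathcal E_T\to0$, then $d_{\mathcal D}(\bar Q,P_c)\to0$.*

**Remark 2.** Let $\gamma=0$ and $\omega(0)=0$, and suppose that $\mathcal D$ is convex and separates laws. Call $(d,Q)$ *stationary* if $d$ maximizes $d'\mapsto(P_d-Q)d'$ over $\mathcal D$ and $Q$ maximizes $Q'\mapsto Q'(d-\tau c)$. On a finite space these are the fixed points of the expected projected gradient updates, for any step sizes. A stationary pair has $\mathcal E_1=0$, so (3.2) gives $Q=P_c$. Conversely, $(\tau c,P_c)$ is stationary. Hence $P_c$ is the unique stationary generator.

The proof also applies when $K=1$, where $P_c=P$. So the same penalty has no effect on the limit of an ordinary GAN.

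**Remark 3.** The term $\gamma$ covers entropy regularization. If $P$ has a density $f$ with bounded logarithm, the negative entropy of $Q$ equals $Q\log f+\mathrm{KL}(Q\|P)$. This is the case $c=\log f$, $\gamma=1$. When the log-likelihoods of different blocks are typically far apart, (3.2) says that training approximately selects the block of median log-likelihood.

**Corollary 3.1 (Leak and Threshold).** *Assume A.1, let $c\ge0$, and put $G(r)=P(c>r)$.*

*(a) For all $r>0$,*
$$B^{-1}G(Br)^\ell\le P_c(c>r)\le\binom K\ell\big(B\,G(r/B)\big)^\ell .$$

*(b) Suppose that $c\le a$ on the inliers and $c>Ba$ on the outliers. The leak $\lambda=P_c(c>a)$ satisfies $\beta/B\le\lambda\le\beta$ and*
$$\lambda=\binom K\ell B^{\ell-1}\varepsilon^\ell+O_{K,B}(\varepsilon^{\ell+1}).$$
*Fix $B$ and $\varepsilon$ and let $K\to\infty$. If $\varepsilon<1-2^{-1/B}$, then $\lambda\to0$ exponentially fast. If $\varepsilon>1-2^{-1/B}$, then $\liminf\lambda\ge1/B$.*

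**Remark 4.** The two orders of leak occur in the same game. In the setting of Theorem 3.1(b), let $R>B\sqrt p$. Take $\mathcal X=\{\rho\le6R\}$, $\mathcal D=\{d\in\mathrm{Lip}:d(0)=0\}$ and $c(x)=\|x\|$, and assume $\omega(0)=0$. For every $\tau\in(0,1/2]$, the stationary generator has leak of order $\varepsilon^\ell$. The minimizers of $F(Q)+\tau Qc$ accumulate at minimizers of $F$ as $\tau\to0$, by compactness. For small $\tau$ they therefore give $\{\rho>R/4\}$ mass at least $\kappa_1\varepsilon/(7R)$.

A fixed cost cannot detect outliers whose cost is typical. The next theorem allows any convex penalty and makes no separation assumption.

**Theorem 3.3 (General Penalties).** *Assume A.1, A.3 and $\varepsilon B\le1/10$. Let $\mathcal R^*$ be the supremum of $\mathcal R(Q)$ over all laws $Q\le7\mu_I+2\beta\mu_O$. Then every training run satisfies*
$$d_{\mathcal D}(\bar Q,\bar P)+\tau\mathcal R(\bar Q)\le\tau\mathcal R^*+\mathcal E_T,\qquad \mathrm{KL}(\bar P\|P)\le\frac{\log K}B .\tag{3.3}$$

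The outliers enter $\mathcal R^*$ with weight $2\beta$, which is exponentially small in $K$. The algorithm does not need to know $\mathcal R^*$.

**Corollary 3.2 (Arbitrary Outliers).** *Assume A.1, A.3 and $0<\varepsilon\le1/10$. Let $\mathcal H\subset\mathcal D$ be a symmetric class with $\operatorname{Var}_{\mu_I}f\le\sigma^2$ and $\sup f-\inf f\le L$ for all $f\in\mathcal H$. Let $m_f$ be a median of $f$ under $P$, and take*
$$\mathcal R(Q)=\sup_{f\in\mathcal H}Q(f-m_f)^2,\qquad B=\lfloor1/(10\varepsilon)\rfloor,\qquad K\ge\max\{3,\,5\log(L/\sigma)\}.$$
*If $\mathcal D$ contains all the functions $\tau(f-m_f)^2$ and $\mathbb E\mathcal E_T\le\tau\sigma^2$, then*
$$\mathbb E\,d_{\mathcal H}(\bar Q,\mu_I)\le55\,\sigma\sqrt{\varepsilon\log K}+38\,\tau\sigma^2 .$$

For a finite sample one adds the sampling error $d_{\mathcal H}(\mu_I,\mu)$ of the inliers. Under a variance assumption, no estimator can improve on $\sigma\sqrt\varepsilon$ in general; see Hopkins and Li [2019, Fact 1.2]. For small $\tau$, the bound is therefore optimal up to the factor $\sqrt{\log K}$.

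The proofs rest on four lemmas, all stated under A.1.

**Lemma 3.1 (The Median-block Law).** *Let $d,e\in L^1(P)$.*

*(i) $P_d$ has a $P$-density $x\mapsto h_d(d(x))$, where $P(d<t)^{k-1}P(d>t)^{K-k}\le h_d(t)\le K$.*

*(ii) $\Phi(d+e)-\Phi(d)=\int_0^1P_{d+se}\,e\;ds$. In particular, $|\Phi(d+e)-\Phi(d)|\le KP|e|$.*

*(iii) $\mathrm{KL}(P_d\|P)\le(\log K)/B$.*

*(iv) $\Phi(-\mathbf 1_A)\ge-w^2P(A)^2$ for every measurable $A$.*

**Lemma 3.2 (Best Responses).** *If $P\in\mathcal P_1$, then $F$ has a minimizer. For every minimizer $Q$ and every $Q'\in\mathcal P_1$, some best response $d$ to $Q$ satisfies $Q'd\le Qd$.*

**Lemma 3.3 (Bounded Influence).** *Suppose that $P\rho\le1$. If $d,d'\in\mathrm{Lip}$ agree outside a set $A$ disjoint from $S$, then $|\Phi(d)-\Phi(d')|\le C_1P(A)$.*

**Lemma 3.4 (An Almost Clean Competitor).** *If $\varepsilon B\le1/10$, then for every bounded $d$ there is a law $Q'\le7\mu_I+2\beta\mu_O$ with $Q'd\ge\Phi(d)$.*

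## 4 Implementation and Selection of Blocks

### 4.1 Implementation

Theorems 3.2 and 3.3 hold for any parametrization of the players. We now exhibit an algorithm whose optimization error vanishes.

Let $\mathcal X$ be a finite set containing the data. Let $\mathcal D\subset\mathbb R^{\mathcal X}$ be compact, convex and symmetric, with Euclidean radius $\Gamma$. Let $\mathcal R$ be proper, convex and lower semicontinuous.

**Algorithm 1.** Start from any $d_1\in\mathcal D$ and any law $Q_0$. For $t=1,\dots,T$:

1. Set $Q_t=\arg\max_Q\{Qd_t-\tau\mathcal R(Q)-\frac12\|Q-Q_{t-1}\|_2^2\}$.
2. Draw a batch from $P$, and let $\widehat P_t$ be its median block under $d_t$.
3. Draw a batch from $Q_t$, and let $\widehat Q_t$ be its empirical law.
4. Let $d_{t+1}$ be the Euclidean projection of $d_t+T^{-1/2}(\widehat P_t-\widehat Q_t)$ onto $\mathcal D$.

Return $\bar Q$. For a linear penalty, step 1 is a projected gradient step.

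**Proposition 4.1.** *Algorithm 1 satisfies $\mathbb E\mathcal E_T\le2(\Gamma+1)^2T^{-1/2}+5T^{-1/4}$.*

By Jensen's inequality, (3.2) holds in expectation with $\mathbb E\delta$ in place of $\delta$. So in the setting of Theorem 3.2 with $\gamma=0$ and $\omega(0)=0$, we have $\mathbb E\,d_{\mathcal D}(\bar Q,P_c)\to0$.

The penalty cannot be dropped. Let $P$ be uniform on $\mathcal X$, and take $\mathcal D=[-1,1]^{\mathcal X}$, $d_1=0$ and $Q_0=P$. With $\tau=0$, the algorithm is invariant under permutations of the data. Hence $\mathbb E\bar Q=P$, and the expected leak is exactly $\varepsilon$.

### 4.2 Selection of Blocks

For a batch of size $w$, the threshold in Corollary 3.1 is $1-2^{-K/w}$. It applies equally to a legitimate rare mode of high cost, since $P_c$ depends only on $P$ and $c$. Thus $K$ should place the threshold above the contamination level and below the mass of every costly mode that must be kept. For $w=64$ and $K=4$, the values used for MNIST by Xie et al. [2022], it is $4.2\%$.

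If the costs order the blocks by their numbers of outliers, the leak is exactly
$$\lambda=\frac1B\sum_{j=1}^B\mathbb P\big(\mathrm{Bin}(K,\theta_j)\ge\ell\big),\qquad\theta_j=\mathbb P\big(\mathrm{Bin}(B,\varepsilon)\ge j\big).$$
Indeed, the median block then has at least $j$ outliers exactly when $\ell$ blocks do. For $w=64$ and $\varepsilon=0.01$, this formula gives about $7.3\times10^{-4}$ at $K=4$ and $1.6\times10^{-5}$ at $K=8$.

## 5 Conclusion

Solving the minibatch MoM-GAN problem exactly leaves a leak that is linear in the contamination. Penalized training reaches a different law. The discriminator converges to a multiple of the generator's cost, and the choice of the median block does not depend on how small that multiple is.

Our theorems concern classes of functions and laws, and do not analyze RMSProp on finite networks. Proposition 4.1 uses a generator that moves faster than the discriminator, whereas Xie et al. [2022] update the discriminator more often. For that schedule we identify the stationary generator but do not prove convergence to it. Whether the implicit bias of a neural generator supplies the penalty in their experiments is a question for future work.

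## 6 Proofs

**Proof of Theorem 3.1.** Write $D=\sqrt p$, and let $\Pi$ be the projection onto $S$. A minimizer exists by Lemma 3.2; let $Q$ be any minimizer. If $d$ is a best response to $Q$, then
$$\Phi(d')-\Phi(d)\le Q(d'-d)\qquad\text{for all }d'\in\mathrm{Lip}.\tag{6.1}$$
Adding a constant to a best response gives a best response.

*Step 1: the upper bound.* Let $r\ge D$. Obtain $Q'$ from $Q$ by moving the mass of $\{\rho>3r\}$ to the origin. Lemma 3.2 gives a best response with $d(0)=0$ and $\int_{\{\rho>3r\}}d\,dQ\ge0$.

Put $d'=\min(d,3r-\rho)$. On $\{\rho\le r\}$ we have $d\le D+r\le3r-\rho$, so $d'=d$ there. By (6.1) and Lemma 3.3,
$$\Lambda_Q(3r)\le\int_{\{\rho>3r\}}(d+\rho-3r)\,dQ\le Q(d-d')\le\Phi(d)-\Phi(d')\le C_1\pi(r).$$

*Step 2: the clean game has positive value.* Define $\Phi_\mu$ and $F_\mu$ with $\mu$ in place of $P$, and let $v=\min F_\mu$. Then $0\le v\le F_\mu(\mu)\le D$.

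Suppose that $v=0$, with minimizer $Q^0$. By homogeneity, $\Phi_\mu(d)\le Q^0d$ for all Lipschitz $d$. These functions are dense in $L^1(\mu+Q^0)$, so Lemma 3.1(ii) extends the inequality to $d=-\mathbf 1_A$. Lemma 3.1(iv) gives $Q^0(A)\le w^2\mu(A)^2$. Since $\mu$ has no atoms, we can partition $\mathbb R^p$ into $m$ sets of $\mu$-measure $1/m$. Summing gives $1\le w^2/m$ for every $m$, which is impossible. Hence $v>0$.

Let $\eta$ be the infimum of the $\mu$-measures of the balls of radius $v/16$ centered in $S$. Compactness and full support give $\eta>0$. Set
$$\kappa_0=\min\Big\{\frac12,\ \frac{v}{100(C_1+KD)},\ \frac{\eta v}{32}\Big\}.$$

*Step 3: $Q$ is close to $S$ on average.* For $d\in\mathrm{Lip}$, Lemma 3.3 gives $|\Phi(d)-\Phi(d\circ\Pi)|\le C_1\varepsilon$. The median is 1-Lipschitz in the maximum norm of the block means. Coupling the batches point by point therefore gives
$$|\Phi(d\circ\Pi)-\Phi_\mu(d)|\le K\,\mathcal W_1(\Pi_\#P,\mu)\le K\big(\mathcal W_1(\mu_I,\mu)+\varepsilon D\big).$$
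Consequently
$$\sup_{d\in\mathrm{Lip}}|\Phi(d)-\Phi_\mu(d)|\le0.01v,\qquad F(Q)\ge0.99v,\qquad F_\mu(Q)\le1.02v.\tag{6.2}$$

Projection onto a convex set satisfies
$$\|\Pi x-\Pi y\|^2+\|(x-\Pi x)-(y-\Pi y)\|^2\le\|x-y\|^2 .$$
So $a\,u\circ\Pi-b\rho\in\mathrm{Lip}$ whenever $u\in\mathrm{Lip}$, $a,b\ge0$ and $a^2+b^2=1$. Using these discriminators,
$$F_\mu(Q)\ge aF_\mu(\Pi_\#Q)+b\,Q\rho\ge av+b\,Q\rho .$$
Maximizing over $(a,b)$ gives $v^2+(Q\rho)^2\le(1.02v)^2$. Thus $Q\rho\le v/4$.

*Step 4: a common sensitivity bound.* From now on, normalize each best response by $Qd=0$. Then
$$|d(x)|\le\int\|x-y\|\,dQ(y)\le\rho(x)+2D.\tag{6.3}$$
By (6.2) and Step 3,
$$\max_Sd\ge\Phi_\mu(d)\ge0.98v,\qquad\min_Sd\le Q(d\circ\Pi)\le Q\rho\le v/4 .$$
Hence $d>3v/4$ on one ball of radius $v/8$ centered in $S$, and $d<v/2$ on another. By Markov's inequality under an optimal coupling, each ball has $\mu_I$-measure at least $\eta-16\kappa_0/v\ge\eta/2$. Its intersection with $S$ therefore has $P$-measure at least $\eta/4$.

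Put $I=[v/2,3v/4]$ and $\kappa=(\eta/4)^{K-1}$. Lemma 3.1(i) shows that $h_f\ge\kappa$ on $I$ for every $f$ that agrees with $d$ on $S$. Let $\chi$ be the projection of $\mathbb R$ onto $I$. If $d'\in\mathrm{Lip}$, $d'\ge d$ and $d'=d$ on $S$, then Lemma 3.1(ii) yields
$$\Phi(d')-\Phi(d)\ge\kappa\int\!\!\int_0^1(d'-d)\,\mathbf 1\{d+s(d'-d)\in I\}\,ds\,dP=\kappa\,P[\chi(d')-\chi(d)].\tag{6.4}$$

*Step 5: the lower bound.* One best response may be low on only a small part of the tail. We therefore combine many of them, and account for the mass of $Q$ by a telescoping sum.

Let $(y_j)$ be dense in $\mathbb R^p$. Lemma 3.2 with $Q'=\delta_{y_j}$ gives a normalized best response $d_j$ with $d_j(y_j)\le0$. Fix $r\ge3D$ and define
$$e_0=\rho-2r-2D,\qquad e_j=\min(e_{j-1},d_j),\qquad d_j'=\max(e_{j-1},d_j).$$
All these functions belong to $\mathrm{Lip}$. By (6.3), $e_{j-1}\le e_0\le d_j$ on $S$, so $d_j'=d_j$ there. At every point, $(e_j,d'_j)$ is a rearrangement of $(e_{j-1},d_j)$. Hence
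$$d_j'-d_j=e_{j-1}-e_j,\qquad\chi(d'_j)-\chi(d_j)=\chi(e_{j-1})-\chi(e_j).$$
Apply (6.1) and (6.4) to each pair $(d_j,d_j')$ and sum over $j\le m$:
$$\kappa\,P[\chi(e_0)-\chi(e_m)]\le Q(e_0-e_m)\le2\Lambda_Q(r).$$
The last inequality holds because (6.3) gives $e_m\ge\min(e_0,-\rho-2D)$, so that $e_0-e_m\le2(\rho-r)_+$.

The decreasing limit $e_\infty$ is finite, 1-Lipschitz and nonpositive on a dense set. So $\chi(e_\infty)=v/2$ everywhere. On $\{\rho>3r\}$ we have $e_0>D\ge v$, so $\chi(e_0)=3v/4$ there. Letting $m\to\infty$ gives $\kappa v\,\pi(3r)/4\le2\Lambda_Q(r)$. This proves (3.1) with $\kappa_1=\kappa v/8$.

*Step 6: consequences.* Part (a) follows from (3.1), the bound $\Lambda_Q\le Q\rho<\infty$, and the identities
$$Q\rho^{a+1}=a(a+1)\int_0^\infty r^{a-1}\Lambda_Q(r)\,dr,\qquad P\rho^a=a\int_0^\infty r^{a-1}\pi(r)\,dr .$$
In part (b), $\pi(2R)=0$ gives $\Lambda_Q(6R)=0$. Writing $q=Q(\rho>R/4)$, we obtain
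$$\kappa_1\varepsilon\le\Lambda_Q(R/4)\le6Rq,\qquad Rq/8\le\Lambda_Q(R/8)\le C_1\varepsilon.\qquad\blacksquare$$

**Proof of Proposition 3.1.** Identify functions on the data with vectors. Let $u$ maximize $\Phi(u)-Pu$ over $[-1,1]^n$, and call the maximum $V$. Lemma 3.1(iv) with $A=\{x_1\}$ gives $V\ge1/n-w^2/n^2>0$, so $u$ is not constant.

For a permutation $\varsigma$ of $\{1,\dots,n\}$, put
$$d_\varsigma(x)=\max\Big\{-1,\ \max_i\big(u_{\varsigma(i)}-J\|x-x_i\|\big)\Big\}.$$
This is an admissible discriminator. The balls of radius $2/J$ around the data are disjoint, so $d_\varsigma(x_i)=u_{\varsigma(i)}$. Thus $\Phi(d_\varsigma)=\Phi(u)$ and $F(P)=V$.

If $x$ is not a data point and $x_i$ is a nearest one, then $d_\varsigma(x)\le u_{\varsigma(i)}$, with strict inequality whenever $u_{\varsigma(i)}>-1$. So the average of $d_\varsigma(x)$ over $\varsigma$ equals $Pu$ on the data and is smaller elsewhere.

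Suppose that $F(Q)\le V$. Then $Qd_\varsigma\ge Pu$ for every $\varsigma$. Averaging shows that $Q$ is concentrated on the data and that all these inequalities are equalities. Given $i\ne j$, compare two permutations that differ by exchanging two unequal entries of $u$ between positions $i$ and $j$. This gives $Q\{x_i\}=Q\{x_j\}$. Hence $Q=P$. $\blacksquare$

**Proof of Theorem 3.2.** Put $y_t=d_t/\tau-c$ and
$$m_t=\sup_Q\{Qy_t-\gamma\,\mathrm{KL}(Q\|P)\},\qquad z_t=m_t-y_t .$$
If $\gamma=0$, then $m_t=\sup y_t$ and $z_t\ge0$. If $\gamma>0$, the Gibbs variational formula gives $Pe^{-z_t/\gamma}=1$. In both cases,
$$\sup_Qu_t(Q)-u_t(Q_t)=\tau\big[Q_tz_t+\gamma\,\mathrm{KL}(Q_t\|P)\big]\ge\tau Q_tz_t .$$
Since $d-d_t=(d-\tau c)+\tau z_t-\tau m_t$, we have
$$\mathrm{Reg}_T=\sup_{d\in\mathcal D}(\bar P-\bar Q)(d-\tau c)+\frac\tau T\sum_t(P_{d_t}-Q_t)z_t .$$
The supremum is at least $\frac12d_{\mathcal D}(\bar P,\bar Q)$, because $2\tau c\in\mathcal D$. Therefore
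$$\frac1{2\tau}d_{\mathcal D}(\bar P,\bar Q)+\frac1T\sum_tP_{d_t}z_t\le\frac{\mathcal E_T}\tau.\tag{6.5}$$

Keep the run fixed and draw an independent batch. Let $Z_t=M^{d_t}z_t$, so that $\mathbb EZ_t=P_{d_t}z_t$. If $\gamma=0$, the negative part $(Z_t)_-$ vanishes. If $\gamma>0$, each $e^{-BM_jz_t/\gamma}$ has mean one, and Jensen's inequality gives
$$\mathbb E(Z_t)_-\le\frac\gamma B\,\mathbb E\log\Big(1+\sum_{j=1}^Ke^{-BM_jz_t/\gamma}\Big)\le\frac{\gamma\log(K+1)}B .$$
Using $|Z_t|=Z_t+2(Z_t)_-$ in (6.5), we obtain
$$\frac1{2\tau}d_{\mathcal D}(\bar P,\bar Q)+\frac1T\sum_t\mathbb E|Z_t|\le\delta.\tag{6.6}$$
This proves that $\delta\ge0$, and it proves the first bound in (3.2).

Let $a_t=\mathbb P(|M_1z_t|>s)$. If all $K$ blocks satisfy $|M_jz_t|>s$, so does the median block. Hence $a_t^K\le\mathbb E|Z_t|/s$.

Outside an event of probability at most $Ka_t+\binom K2\omega(2s)$, all blocks satisfy $|M_jz_t|\le s$, and any two blocks either have the same empirical law or have mean costs more than $2s$ apart. Since $d_t/\tau=c-z_t+m_t$, the functions $d_t$ and $c$ then order distinct blocks in the same way, and $M^{d_t}=M^c$. Therefore
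$$\mathrm{TV}(P_{d_t},P_c)\le K\big(\mathbb E|Z_t|/s\big)^{1/K}+\binom K2\omega(2s).$$
Averaging over $t$, and using concavity and (6.6), gives the second bound.

For the final assertion, let first $T\to\infty$ and then $s\to0$, and recall that $\mathcal D$ is uniformly bounded. $\blacksquare$

**Proof of Corollary 3.1.** (a) With probability $G(Br)^\ell$, the first points of the first $\ell$ blocks all have cost above $Br$. The median block then has mean cost above $r$, so one of its $B$ points has cost above $r$. This gives the lower bound.

Conversely, suppose that the median block contains a point of cost above $r$. Then $\ell$ blocks have mean cost above $r/B$, and each of them contains a point of cost above $r/B$. A union bound gives the upper bound.

(b) Every contaminated block ranks above every clean block. So the median block is contaminated exactly when $K_O\ge\ell$, which gives $\beta/B\le\lambda\le\beta$. It contains more than one outlier only if the batch contains at least $\ell+1$ outliers, an event of probability $O(\varepsilon^{\ell+1})$. Also $\beta=\binom K\ell(B\varepsilon)^\ell+O(\varepsilon^{\ell+1})$. The expansion follows.

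Finally, $\varepsilon<1-2^{-1/B}$ means $\theta<1/2$, and Chernoff's bound gives $\beta\le(4\theta(1-\theta))^{K/2}$. If $\theta>1/2$, then $\beta\to1$ by the law of large numbers. $\blacksquare$

**Proof of Theorem 3.3.** Lemma 3.4 gives $\sup_Qu_t(Q)\ge\Phi(d_t)-\tau\mathcal R^*$. By convexity of $\mathcal R$,
$$\mathrm{Gap}_T\ge\frac1T\sum_t[\Phi(d_t)-Q_td_t]+\tau\mathcal R(\bar Q)-\tau\mathcal R^* .$$
Since $P_{d_t}d_t=\Phi(d_t)$,
$$\mathrm{Reg}_T=d_{\mathcal D}(\bar P,\bar Q)-\frac1T\sum_t[\Phi(d_t)-Q_td_t].$$
Adding the two relations proves the first inequality. The second follows from Lemma 3.1(iii) and convexity of $\mathrm{KL}$. $\blacksquare$

**Proof of Corollary 3.2.** Chebyshev's inequality gives $P(|f-\mu_If|>2\sigma)\le1/4+\varepsilon<1/2$. Hence $|m_f-\mu_If|\le2\sigma$ and $\mathcal R(\mu_I)\le5\sigma^2$. Also $\mathcal R(\mu_O)\le L^2$, and (2.3) gives $\beta\le0.4^{K/2}\le\sigma^2/L^2$. Thus $\mathcal R^*\le37\sigma^2$.

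The assumption on $\mathcal D$ gives $\tau\mathcal R(\bar P)\le d_{\mathcal D}(\bar P,\bar Q)+\tau\mathcal R(\bar Q)$. Theorem 3.3 therefore yields
$$\mathbb E\,d_{\mathcal H}(\bar Q,\bar P)\le38\tau\sigma^2,\qquad\mathbb E\,\mathcal R(\bar P)\le38\sigma^2 .$$

Let $H(Q,Q')^2=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. We have $H^2\le\mathrm{KL}$, $H^2\le2\,\mathrm{TV}$ and $B\ge1/(20\varepsilon)$. The triangle inequality through $P$ gives
$$H(\bar P,\mu_I)\le\sqrt{20\varepsilon\log K}+\sqrt{2\varepsilon}\le5.9\sqrt{\varepsilon\log K}.$$
By the Cauchy–Schwarz inequality,
$$|(\bar P-\mu_I)(f-m_f)|\le H(\bar P,\mu_I)\sqrt{2\mathcal R(\bar P)+2\mathcal R(\mu_I)} .$$
Take the supremum over $f$ and then the expectation. Jensen's inequality and $5.9\sqrt{86}<55$ complete the proof. $\blacksquare$

**Proof of Proposition 4.1.** Put $\alpha=T^{-1/2}$ and $g_t=\widehat P_t-\widehat Q_t$, so that $\|g_t\|_2^2\le2$. For $d\in\mathcal D$, nonexpansiveness of the projection gives
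$$2\alpha\langle g_t,d-d_t\rangle\le\|d_t-d\|_2^2-\|d_{t+1}-d\|_2^2+2\alpha^2 .$$
Hence $\sum_t\langle g_t,d-d_t\rangle\le2\Gamma^2/\alpha+\alpha T$.

The vectors $\xi_t=P_{d_t}-Q_t-g_t$ are martingale differences with $\mathbb E\|\xi_t\|_2^2\le2$. So $\mathbb E\sup_d\sum_t\langle\xi_t,d-d_t\rangle\le\Gamma\sqrt{2T}$. Together these bounds give $\mathbb E\,\mathrm{Reg}_T\le2(\Gamma+1)^2T^{-1/2}$.

The objective in step 1 is 1-strongly concave. Thus, for every law $Q$,
$$u_t(Q)-u_t(Q_t)\le\tfrac12\|Q-Q_{t-1}\|_2^2-\tfrac12\|Q-Q_t\|_2^2 .$$
Divide the rounds into at most $2T^{3/4}$ consecutive windows of length at most $\lceil T^{1/4}\rceil$. In a window starting at $t_0$, let $Q$ maximize $u_{t_0}$. The displayed bounds sum to at most 1 over the window. Within the window, $\|d_t-d_{t_0}\|_\infty\le\sqrt2\,T^{-1/4}$, and hence $\sup u_t-u_t(Q)\le2\sqrt2\,T^{-1/4}$. It follows that $\mathrm{Gap}_T\le(2+2\sqrt2)T^{-1/4}\le5T^{-1/4}$. $\blacksquare$

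**Proof of Lemma 3.1.** (i) Call $d(x)$ the score of $x$. By symmetry, the density is given by $h_d(t)=K\,\mathbb P(\text{block 1 is selected})$, computed with the first score of block 1 set to $t$. So $h_d\le K$.

For the lower bound, rank the blocks by the sums of their last $B-1$ scores, breaking ties at random. Block 1 has rank $k$ with probability $1/K$. Given this ranking, with probability $P(d<t)^{k-1}P(d>t)^{K-k}$, the first scores of all lower blocks are below $t$ and those of all higher blocks are above $t$. Block 1 is then the median block.

(ii) Fix a batch. The block means of $d+se$ are affine in $s$, so their median is continuous and piecewise affine. Except at finitely many values of $s$, tied blocks have equal slopes. The derivative of the median is then $M^{d+se}e$. Integrate over $s$ and take expectations.

(iii) As an ordered $B$-tuple, the median block has density at most $K$ with respect to $P^{\otimes B}$. Its divergence from $P^{\otimes B}$ is therefore at most $\log K$. Each of its marginals is $P_d$, and the divergence from a product law is at least the sum of the marginal divergences.

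(iv) The median for $-\mathbf 1_A$ lies in $[-1,0]$. Since $k\ge2$, it is zero unless at least two points of the batch lie in $A$. $\blacksquare$

**Proof of Lemma 3.2.** Normalize $d(0)=0$. The normalized class is compact for locally uniform convergence. The maps $d\mapsto\Phi(d)$ and $d\mapsto Qd$ are continuous on it, by Lemma 3.1(ii) and dominated convergence. So best responses exist.

Truncation shows that the supremum in (2.1) may be restricted to bounded functions. Hence $F$ is weakly lower semicontinuous. The choice $d(x)=-\|x\|$ gives $F(Q)\ge Q\|\cdot\|-KP\|\cdot\|$. A minimizing sequence is therefore tight, its limit points lie in $\mathcal P_1$, and they are minimizers.

The second claim follows by Danskin's argument. For $s\in(0,1)$, let $d_s$ be a best response to $Q_s=(1-s)Q+sQ'$. Then
$$F(Q)\le F(Q_s)=\Phi(d_s)-Qd_s-s(Q'-Q)d_s\le F(Q)-s(Q'-Q)d_s .$$
Thus $(Q'-Q)d_s\le0$ and $\Phi(d_s)-Qd_s\ge F(Q)-s\,\mathcal W_1(Q,Q')$. Any limit point of $d_s$ as $s\to0$ has the required properties. $\blacksquare$

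**Proof of Lemma 3.3.** Normalize $d(0)=d'(0)=0$, so that $|d|,|d'|\le D+\rho$. The two medians agree unless some point of the batch lies in $A$.

Fix a point of the batch, in block $j$. Since $2\le k\le K-1$, each median lies between the smallest and the largest of the other $K-1$ block means. Both medians are thus bounded in absolute value by $D+\sum_{i\ne j}M_i\rho$. This variable is independent of the fixed point and has mean at most $D+K$. Summing over the $w$ points gives the bound $2w(D+K)P(A)$. $\blacksquare$

**Proof of Lemma 3.4.** Generate the batch by first labeling each point as an inlier or an outlier. Consider the $\ell$ highest blocks under $d$. If $K_O<\ell$, let $M'$ be the average of the clean blocks among them; there are at least $\ell-K_O$ of these. Otherwise, let $M'$ be the average of all $\ell$. In both cases $M'd\ge M^dd$, so $Q'=\mathbb EM'$ satisfies $Q'd\ge\Phi(d)$.

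Let $f\ge0$. Bound the sum over the chosen blocks by the sum over all clean blocks in the first case, and over all blocks in the second. Since $\ell>K/2$,
$$\mathbb E[M'f\mid\text{labels}]\le\begin{cases}\dfrac{K-K_O}{\ell-K_O}\,\mu_If,&K_O<\ell,\\[2mm]2(\mu_If+\mu_Of),&K_O\ge\ell.\end{cases}$$
The coefficient of $\mu_If$ is at most 3 when $K_O\le K/4$, and it is always at most $K$. Since $\theta\le0.1$, Chebyshev's inequality gives
$$\mathbb P(K_O>K/4)\le\frac{0.09K}{(0.15K)^2}=\frac4K .$$
Hence $Q'f\le7\mu_If+2\beta\mu_Of$. $\blacksquare$

## References

Balaji, Y., Chellappa, R., and Feizi, S. (2020). Robust optimal transport with applications in generative modeling and domain adaptation. *NeurIPS*.

Depersin, J. and Lecué, G. (2021). Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms. arXiv:2102.00995.

Freund, Y. and Schapire, R. (1999). Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29.

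Gao, C., Liu, J., Yao, Y., and Zhu, W. (2019). Robust estimation via generative adversarial networks. *ICLR*.

Goodfellow, I., et al. (2014). Generative adversarial nets. *NeurIPS*.

Grnarova, P., Levy, K., Lucchi, A., Hofmann, T., and Krause, A. (2018). An online learning approach to generative adversarial networks. *ICLR*.

Hopkins, S. and Li, J. (2019). How hard is robust mean estimation? *COLT*. arXiv:1903.07870.

Hopkins, S., Li, J., and Zhang, F. (2020). Robust and heavy-tailed mean estimation made simple, via regret minimization. *NeurIPS*.

Jin, C., Netrapalli, P., and Jordan, M. (2020). What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*.

Lecué, G. and Lerasle, M. (2020). Robust machine learning by median-of-means: theory and practice. *Annals of Statistics*, 48.

Lecué, G., Lerasle, M., and Mathieu, T. (2020). Robust classification via MOM minimization. *Machine Learning*, 109.

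Mertikopoulos, P., et al. (2019). Optimistic mirror descent in saddle-point problems: going the extra (gradient) mile. *ICLR*.

Nietert, S., Goldfeld, Z., and Cummings, R. (2022). Outlier-robust optimal transport: duality, structure, and statistical analysis. *AISTATS*.

Staerman, G., Laforgue, P., Mozharovskyi, P., and d'Alché-Buc, F. (2021). When OT meets MoM: robust estimation of Wasserstein distance. *AISTATS*.

Steinhardt, J., Charikar, M., and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*.

Xie, F., Xu, L., Yao, Q., and Zhang, H. (2022). Distribution estimation of contaminated data via DNN-based MoM-GANs. arXiv:2212.13741.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
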